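\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Proving the Accuracy of Harmony under\\ Local Differential Privacy by Counting Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmony, a protocol of Nguy\^en et al., estimates means and frequencies over $d$ attributes from one private bit per user. With $n$ users and privacy budget $\epsilon$, its main guarantee is that, with probability $1-\beta$, all $d$ means are accurate to within $O\big(\sqrt{d\log(d/\beta)}/(\epsilon\sqrt n)\big)$, and similarly for frequencies. The existing proof rests on variance calculations and Bernstein's inequality. For frequencies it also appeals to an analysis based on Hoeffding's inequality and the Johnson--Lindenstrauss lemma. We give a complete proof that needs none of these, and no moment generating function. Each estimate is a scaled difference of two vote counts, and leaving out one user shows that the tails of a count shrink geometrically. The proof has explicit constants, covers all parameter values, and treats numeric and categorical attributes together.
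\end{abstract}

\section{Introduction}\label{sec:intro}

A device maker may want to know how long its batteries last, or how many customers turn on a setting, without seeing any customer's record. Local differential privacy (LDP) allows this by having each device randomize its own report. Such reports are useful only if the randomness averages out, so an LDP protocol needs an error bound, preferably one that its implementers can verify for themselves.

Harmony \cite{Harmony} is a very simple protocol of this kind: each user picks one of her $d$ attributes at random and sends a noisy bit about it. Its analysis is heavier than its design. One report can move an estimate by about $d/(\epsilon n)$, so a direct use of Hoeffding's inequality gives an error linear in $d$. To obtain $\sqrt d$, Nguy\^en et al.\ compute the variance of a report and invoke Bernstein's inequality. For categorical attributes they sketch a second argument, which builds on the analysis of Bassily and Smith \cite{BS15}.

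We show that first moments suffice. Regard each report as a vote for, a vote against, or an abstention. Only $n/d$ users are expected to vote on a given statistic, so the votes for and the votes against are two counts with mean at most $n/d$. Such counts fluctuate by about $\sqrt{n/d}$, and rescaling them gives the $\sqrt d$ in the bound. We control the fluctuation by a tail recursion due to Arratia and Baxendale \cite{AB15}, which in our setting follows from one displayed line. The whole proof uses only the basic rules for expectations, the union bound, and $1+u\le e^u$. It relies on no cited result.

Section~\ref{sec:prelim} describes the setting and the protocol. Section~\ref{sec:proof} states and proves the theorem. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The appendix, which the proof does not need, examines small populations.

\section{Preliminaries}\label{sec:prelim}

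Write $[n]=\{1,\dots,n\}$; logarithms are natural. User $i\in[n]$ holds a fixed, arbitrary tuple $t_i$ with attributes $A_1,\dots,A_d$. An attribute is \emph{numeric}, with domain $[-1,1]$, or \emph{categorical}, with domain $[k]$ for some $k$. A \emph{statistic} is the mean $\frac1n\sum_i t_i[A_j]$ of a numeric attribute, or the frequency $\frac1n\sum_i\one\{t_i[A_j]=l\}$ of a categorical value $l$.

\begin{definition}[$\epsilon$-LDP]
A protocol is $\epsilon$-LDP if changing a user's tuple multiplies the probability of each of her possible reports by at most $e^\epsilon$.
\end{definition}

\header{The protocol.}
Let
\[
c=\frac{e^\epsilon+1}{e^\epsilon-1}=1+\frac{2}{e^\epsilon-1}\le 1+\frac2\epsilon .
\]
Each categorical attribute has a public matrix $H\in\{-1,1\}^{m\times k}$, chosen independently of the data. There are two choices in \cite{Harmony}, and we treat both. In the first, the columns of $H$ are orthogonal. In the second, taken from \cite{BS15}, the entries are independent uniform signs and
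\begin{equation}\label{eq:m}
m=\left\lceil \epsilon^2 n\cdot\frac{\log(k+1)\,\log(2/\beta)}{\log(2k/\beta)}\right\rceil ,
\end{equation}
where $\beta$ is the permitted failure probability. Using her own independent coins, user $i$ proceeds as follows.
\begin{enumerate}
\item She picks $j\in[d]$ uniformly.
\item If $A_j$ is numeric, she sets $a_i=t_i[A_j]$. Otherwise she picks a row $s_i\in[m]$ uniformly and sets $a_i=H[s_i,t_i[A_j]]$.
\item She draws $b_i\in\{-1,1\}$ with $\Pr[b_i=\pm1]=(1\pm a_i/c)/2$, and reports $b_i$ with the indices she picked.
\end{enumerate}
For a statistic of $A_j$, define the \emph{vote} of user $i$ and the aggregator's estimate by
\[
V_i=\begin{cases}
0 & \text{if she did not pick $A_j$,}\\
b_i & \text{if she did, for the mean,}\\
b_i\,H[s_i,l] & \text{if she did, for the frequency of $l$,}
\end{cases}
\qquad\qquad Z=\frac{cd}{n}\sum_{i=1}^n V_i .
\]

\header{Remark.}
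This is the protocol of \cite[Section 3]{Harmony} with its scale factors moved to the aggregator. The perturbed value $t_i^*[A_j]$ there is our $cdV_i$, and the matrix $\Phi$ there is $H/\sqrt m$. The estimates are the same.

\section{Analyzing Means and Frequencies}\label{sec:proof}

The main guarantee of \cite{Harmony} is stated there as Lemmas 1--4. We prove it in the following explicit form.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$, $\epsilon>0$ and $0<\beta<1$. Harmony is $\epsilon$-LDP, and its estimates are unbiased. Fix any $M\ge1$ statistics, and put
\[
L=\log(6M/\beta),\qquad \eta=\sqrt{dL/n}.
\]
With probability at least $1-\beta$, all $M$ estimates have error at most
\begin{equation}\label{eq:explicit}
c\,(4\eta+8\eta^2),
\end{equation}
with $14\eta/\epsilon$ added for frequencies that use a random matrix.
\end{theorem}

If $\epsilon\le1$ and $n\ge dL$, every error is thus at most $50\eta/\epsilon$. More generally, if $\epsilon=O(1)$, $M/\beta\ge2$ and $n=\Omega(d\log(M/\beta))$, the maximum error is
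\begin{equation}\label{eq:asymptotic}
O\!\left(\frac{\sqrt{d\log(M/\beta)}}{\epsilon\sqrt n}\right).
\end{equation}
Taking the $M=d$ means gives \cite[Lemma 3]{Harmony}. Taking the $M=k$ frequencies of one attribute gives \cite[Lemma 4]{Harmony}.

\subsection{Mean Values of Numeric Attributes}\label{sec:numeric}

\header{Nguy\^en et al.'s proof.}
The original argument bounds the variance of $cdV_i$ by $c^2d$ and its deviation by $2cd$. It then applies Bernstein's inequality and solves for the error. Written out, this gives $O(c(\eta+\eta^2))$, the same order as \eqref{eq:explicit}.

\header{Implicit conditions in the original statement.}
The three conditions preceding \eqref{eq:asymptotic} are not written in \cite{Harmony}, but the statement is false if any one of them is dropped. With a single user whose tuple is zero, the maximum error is exactly $cd>d$. This contradicts \eqref{eq:asymptotic} as $\epsilon\to\infty$, as $\beta\to1$ with $d=1$, and as $d\to\infty$, respectively. The appendix determines the range of $n$ in which \eqref{eq:asymptotic} is true for means, and shows that we cover all of it.

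\header{Proposed proof.}
We treat privacy, bias and accuracy in turn.

\begin{lemma}\label{lem:privacy}
Harmony is $\epsilon$-LDP, for any mixture of attribute types.
\end{lemma}
\begin{proof}
The matrices and indices do not depend on the data. Given them, each value of $b_i$ has probability between $(1-1/c)/2$ and $(1+1/c)/2$. The ratio of these is $(c+1)/(c-1)=e^\epsilon$.
\end{proof}

\begin{lemma}\label{lem:unbiased}
The estimate of each mean is unbiased.
\end{lemma}
\begin{proof}
User $i$ picks $A_j$ with probability $1/d$, and her bit then has mean $t_i[A_j]/c$. Hence $\E[cdV_i]=t_i[A_j]$.
\end{proof}

The next lemma says that a count stays close to its mean.

\begin{lemma}\label{lem:count}
Let $N$ be a finite sum of independent variables $X_i\in[0,1]$, with mean $\mu\le v$. For every $L\ge1$,
\[
\Pr\big[\,|N-\mu|\ge 2\sqrt{vL}+4L\,\big]\le 2e^{-L}.
\]
\end{lemma}
\begin{proof}
We may assume $\mu>0$. The variable $N-X_i+1$ is independent of $X_i$ and lies between $N$ and $N+1$. So, for any nondecreasing function $g$,
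\begin{equation}\label{eq:leave}
\E[X_i\,g(N)]\le \E[X_i]\,\E[g(N-X_i+1)]\le \E[X_i]\,\E[g(N+1)].
\end{equation}
Summing over $i$ gives $\E[N g(N)]\le\mu\,\E[g(N+1)]$. With $g(y)=\one\{y\ge x\}$ and $g(y)=-\one\{y\le x\}$, this yields
\begin{equation}\label{eq:step}
x\Pr[N\ge x]\le\mu\Pr[N\ge x-1],\qquad
\mu\Pr[N\le x-1]\le x\Pr[N\le x].
\end{equation}
Let $r=\lceil\sqrt{vL}+L\rceil$ and $q=1-r/(v+r)$. We have $\mu/x\le q$ for $x\ge\mu+r$, and $x/\mu\le q$ for $x\le\mu-r$. By \eqref{eq:step}, once we are at distance $r$ from $\mu$, each further unit step multiplies the tail probability by at most $q$. After $r$ steps on each side,
\[
\Pr\big[\,|N-\mu|\ge2r\,\big]\le 2q^r\le 2e^{-r^2/(v+r)}.
\]
Finally, $r^2\ge r\sqrt{vL}+rL\ge(v+r)L$ and $2r\le2\sqrt{vL}+4L$.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Fix the public matrices and any statistic. With probability at least $1-4e^{-L}$, its estimate satisfies $|Z-\E Z|\le c\,(4\eta+8\eta^2)$.
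\end{lemma}
\begin{proof}
Let $N_+$ and $N_-$ count the votes equal to $1$ and to $-1$, so that $Z=\frac{cd}{n}(N_+-N_-)$. Each count is a sum of independent indicators, and has mean at most $n/d$. By Lemma~\ref{lem:count} for both counts, with probability at least $1-4e^{-L}$,
\[
|Z-\E Z|\le\frac{2cd}{n}\Big(2\sqrt{nL/d}+4L\Big)=c\,(4\eta+8\eta^2).\qedhere
\]
\end{proof}

A union bound over the $M$ statistics now proves Theorem~\ref{thm:main} for means.

\subsection{Frequencies of Categorical Attributes}\label{sec:categorical}

\header{The existing argument.}
The sketch in \cite{Harmony} extracts a variance bound from \cite{BS15}, multiplies it by $d$, and applies Bernstein's inequality again. The analysis in \cite[Theorem 2.5]{BS15} handles the users' noise by Hoeffding's inequality and the random matrix by the Johnson--Lindenstrauss lemma.

\header{Proposed proof.}
Lemma~\ref{lem:accuracy} already applies to frequencies. As in \cite{BS15}, it remains to compare $\E[Z\mid H]$ with the true value.

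\begin{lemma}\label{lem:frequency}
Let $Z$ estimate a frequency $f$. If $H$ has orthogonal columns, then $\E[Z\mid H]=f$. If $H$ is random, then $\E Z=f$, and $|\E[Z\mid H]-f|\le14\eta/\epsilon$ with probability at least $1-2e^{-L}$.
\end{lemma}
\begin{proof}
Let $f$ be the frequency of $l$ in $A_j$. User $i$ picks $A_j$ and row $s$ with probability $1/(dm)$, and her bit then has mean $H[s,t_i[A_j]]/c$. Therefore
\[
\E[Z\mid H]=\frac1m\sum_{s=1}^m W_s,\qquad\text{where}\quad
W_s=\frac1n\sum_{i=1}^n H[s,l]\,H[s,t_i[A_j]].
\]
If the columns are orthogonal, the $i$-th product averages over $s$ to $\one\{t_i[A_j]=l\}$. This proves the first claim.

If $H$ is random, the same product has expectation $\one\{t_i[A_j]=l\}$. So the $W_s$ are independent, lie in $[-1,1]$, and have mean $f$. Put $\zeta=\sqrt{L/m}$, and apply Lemma~\ref{lem:count} to the variables $(1+W_s)/2$ with $v=m$. With probability at least $1-2e^{-L}$,
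\[
|\E[Z\mid H]-f|\le\min\{4\zeta+8\zeta^2,\,2\}\le8\zeta .
\]
The two logarithms in the numerator of \eqref{eq:m} are each at least $\log2$, and their sum is at least the denominator. Hence $m\ge\frac{\log2}{2}\epsilon^2n\ge\epsilon^2n/3$, and $8\zeta\le8\sqrt{3L}/(\epsilon\sqrt n)\le14\eta/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}, and unbiasedness is in Lemmas~\ref{lem:unbiased} and~\ref{lem:frequency}. By these two lemmas and Lemma~\ref{lem:accuracy}, each estimate violates its bound with probability at most $4e^{-L}+2e^{-L}=\beta/M$. Now sum over the $M$ statistics.
\end{proof}

\header{Remark.}
An orthogonal $H$ exists for every $k$, by Sylvester's classical construction. Index the rows by all bit strings of length $\lceil\log_2k\rceil$ and the columns by $k$ of them, and set $H[s,l]=(-1)^{s\cdot l}$. If $l\ne l'$, flipping a bit of $s$ at a position where they differ negates $H[s,l]H[s,l']$, so these products sum to zero.

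\section{Related Work}\label{sec:related}

Harmony descends from Warner's randomized response \cite{Warner}, by way of the randomizers of Duchi et al.\ \cite{DJW} and of Bassily and Smith \cite{BS15}. The protocol and the rate \eqref{eq:asymptotic} for it are due to Nguy\^en et al.\ \cite{Harmony}, and our Lemmas~\ref{lem:privacy} and~\ref{lem:unbiased} are their calculations in shorter notation. Wang et al.\ \cite{Wang} state the same rate for mechanisms with smaller variance. Cormode et al.\ \cite{CKS} give a common analysis of protocols that combine sampling with randomized response, through a Bernstein bound. Ding et al.\ \cite{DKY} analyze one numeric attribute by Hoeffding's inequality. For a related histogram protocol, they outline an argument that uses this inequality twice, once for sampling and once for noise. Wu and Wirth \cite{WW} prove the bound for one categorical attribute with an orthogonal matrix.

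Lemma~\ref{lem:count} is a Chernoff-type bound and is not new. Its proof is closest to that of Arratia and Baxendale \cite[Lemma 2.1 and Theorem 1.1]{AB15}, who establish and iterate \eqref{eq:step} for every variable with a bounded size-bias coupling, including independent sums. The use of such couplings for concentration is due to Ghosh and Goldstein \cite{GG}. Line \eqref{eq:leave} replaces the coupling by the leave-one-out step familiar from Chen's work on Poisson approximation \cite{Chen}. Other proofs of Chernoff bounds without generating functions appear in \cite{Kuszmaul,Mulzer}.

What we contribute is the reduction of Harmony's whole accuracy guarantee, including the random matrix, to this one first-moment recursion. We know of no earlier analysis of the protocol along these lines. One could instead make the original proof self-contained by including the usual derivation of Bernstein's inequality. That route keeps the second-moment calculation, and adds a Taylor estimate for the generating function, Markov's inequality, and the tuning of an exponent. In return it improves the leading constant in \eqref{eq:explicit} from $4$ to $\sqrt2$.

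\section{Conclusion}\label{sec:conclusion}

Every Harmony estimate is a scaled difference of two counts, each with mean at most $n/d$. This fact and one leave-one-out inequality give the error bound for means and frequencies alike. The same inequality controls the random matrix, so the analysis needs no outside result.

\appendix
\section{Small Populations}

This appendix concerns only the condition on $n$ in \eqref{eq:asymptotic}. Assume $\epsilon=O(1)$.

\header{Truncated estimates.}
Truncating an estimate to $[-1,1]$ never increases its error, and leaves an error of at most $2$. This is $O(\eta/\epsilon)$ when $\eta>1$. So the truncated estimates, although no longer unbiased, satisfy \eqref{eq:asymptotic} for every $n$.

\header{Frequencies.}
For the $k$ untruncated frequencies of one attribute, $n\ge d\log(4/\beta)$ suffices, whatever $k$ is. Indeed, by Lemma~\ref{lem:count} with $\log(4/\beta)$ in place of $L$, at most $7n/d$ users pick the attribute, with probability at least $1-\beta$. All $k$ errors are then at most $7c+1$, which settles the case $\eta>1$. Some condition is needed: for $n=1$, $k=2$ and $\beta=1/(2d)$, the error is at least $cd-1$ with probability at least $1/d>\beta$.

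\header{Means.}
Let all $d$ attributes be numeric, let $\beta\le1/2$, and put $\Lambda=\log(d/\beta)$. Theorem~\ref{thm:main} gives \eqref{eq:asymptotic} when $\Lambda=O(n/d)$. The trivial error bound $cd+1$ gives it when $\Lambda=\Omega(nd)$. Since $c=\coth(\epsilon/2)\ge2/\epsilon$, the next lemma shows that \eqref{eq:asymptotic} is false everywhere in between.

\begin{lemma}
For every $C\ge1$ there is a $K$ with the following property. If $Kn/d\le\Lambda\le nd/K$ and all tuples are zero, then the maximum error exceeds $Cc\sqrt{d\Lambda/n}$ with probability greater than $\beta$.
\end{lemma}
\begin{proof}
Take $K$ large in terms of $C$. Put $v=n/d$, $\rho=\sqrt{v/\Lambda}$ and $T=C\sqrt{v\Lambda}=C\rho\Lambda$. The hypothesis gives $d\ge K$, $\rho\le K^{-1/2}$ and $T\le CK^{-1/2}\min\{n,\Lambda\}$. We need the votes on some attribute to have a sum exceeding $T$ in absolute value.

Suppose $T<1$. Given the other reports, at most one of the last user's $2d$ equally likely reports makes all the sums zero. So the required event has probability at least $1-1/(2d)>\beta$.

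Suppose $T\ge1$, and let $h=\lfloor T\rfloor+1\le2T\le\min\{n,\Lambda\}$. Let $E_j$ be the event that exactly $h$ users pick $A_j$ and all of them vote $1$. Since $\binom nh\ge(n/h)^h$, $1-1/d\ge e^{-2/d}$ and $2h/v\le4C/\rho$, its probability is
\begin{align*}
p&=\binom nh(2d)^{-h}(1-1/d)^{n-h}\ge\Big(\frac{v}{2h}\Big)^{h}e^{-2v}\\
&\ge\exp\Big(-\Lambda\big(2C\rho\log(4C/\rho)+2\rho^2\big)\Big)\ge e^{-\Lambda/4}=(\beta/d)^{1/4}.
\end{align*}
If $\beta<1/d$, then $p>\beta$ and we are done. Otherwise $p\ge d^{-1/2}$ and $h\le\Lambda\le2\log d$. For $j\ne j'$, the event $E_j\cap E_{j'}$ is empty if $2h>n$, and otherwise has probability
\[
\binom nh\binom{n-h}{h}(2d)^{-2h}(1-2/d)^{n-2h}\le p^2(1-1/d)^{-2h}\le p^2d^{8/d}.
\]
Let $U$ count the events $E_j$ that occur. By the Cauchy--Schwarz inequality,
\[
\Pr[U>0]\ge\frac{(\E U)^2}{\E[U^2]}\ge\frac{1}{d^{-1/2}+d^{8/d}}>\frac12\ge\beta ,
\]
because $d\ge K$ is large.
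\end{proof}

\end{document}
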